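# Online Assortment and Price Optimization Under Arbitrary Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who, in each of $T$ rounds, sees a context, offers at most $K$ of $N$ items at prices of its choice, and observes only what is bought. Existing algorithms for this problem rely on a parametric choice model, while generic bandit methods have regret of order $T^{(K+1)/(K+2)}$. We show that utility maximization removes $K$ from the exponent. Suppose each buyer's utilities fall with price at rates between $L_0$ and $1$, but are otherwise chosen by an adversary. For every fixed $N$, $K$ and $L_0$, our algorithm has regret $\widetilde O(d^{1/5}T^{4/5})$ against any class of $e^d$ policies. For quasi-linear buyers ($L_0=1$) the bound improves to $\widetilde O(d^{1/4}T^{3/4})$, and no smaller exponent of $T$ holds for all $K$. For every $L_0<1$ we prove a lower bound whose exponent is $3/4$ at $K=2$, exceeds $3/4$ for $K\ge4$, and tends to $7/9$. We also show that finding an $\epsilon$-optimal offer takes $\widetilde\Theta(\epsilon^{-4})$ experiments for every $K\ge2$ and $L_0<1$.

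## 1 INTRODUCTION

An online retailer must decide which products to display and what to charge for them, and it learns about demand only through purchases. Erginbas et al. (2025) formulated this as a contextual learning problem. They obtained regret $\widetilde O(d\sqrt{KT}/L_0)$ when choices follow a multinomial logit (MNL) model with linear utilities in $d$ features. Such guarantees do not apply when the logit form is wrong. Real buyers differ in price sensitivity, have correlated tastes, and may respond to prices nonlinearly.

The alternative is to treat revenue as a black-box function of $K$ prices. The regret is then of order $T^{(K+1)/(K+2)}$, which approaches linear regret as $K$ grows.

Between these approaches lies the assumption shared by all random utility models: each buyer takes the option she likes best. We ask how much this assumption is worth. We find that it **bounds the regret exponent by $4/5$ for every assortment size**, with no assumption on how tastes are distributed or how they change over time.

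### 1.1 Overview of Our Algorithm

Fix the price of one item. A buyer chooses that item exactly when each competing price exceeds a personal threshold. Splitting the thresholds into dyadic boxes expresses the seller's loss as a nonnegative sum over *cells*. Each offer involves few cells and each buyer belongs to few cells. Membership in a cell can be estimated by making an offer at one of its corners.

We run exponential weights over the policies and occasionally probe a cell. Cells that the current weights rarely use are nearly ignored. Since every term is nonnegative, this can only flatter the best policy. Since each buyer belongs to few cells, it barely changes the estimate of the seller's own loss.

### 1.2 Our Contributions

- *Regret upper bound:* We obtain regret $\widetilde O(T^{4/5})$ for every $K$, with adversarial contexts and buyers and any finite policy class. For quasi-linear buyers we obtain $\widetilde O(T^{3/4})$ (Theorem 4.1).
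- *Number of experiments:* We show that $\widetilde\Theta(\epsilon^{-4})$ experiments are necessary and sufficient for every $K\ge2$ and $L_0<1$ (Theorem 4.3). Grid search uses $\epsilon^{-K-2}$.
- *Lower bound for general utilities:* For any $L_0<1$ and $K\ge 2k+2$, the regret is $\widetilde\Omega(T^{(7k+6)/(9k+8)})$ (Theorem 4.4). Four items with slightly nonlinear utilities therefore have a larger exponent than any number of items with quasi-linear utilities.
- *Lower bound for quasi-linear utilities:* The optimal exponent tends to exactly $3/4$ as $K$ grows (Theorem 4.5). The single-item rate $T^{2/3}$ is thus unattainable, even though the seller sees which item was bought.

**Remark 1.1.** For general utilities we place the limiting regret exponent in $[7/9,4/5]$, but we do not determine it. Our upper bounds also contain factors exponential in $K$, so they concern a fixed assortment size and a long horizon.

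### 1.3 Related Works

| | Buyers | Items offered | Regret |
|---|---|---|---|
| Erginbas et al. (2025) | linear MNL | $K$ | $\widetilde O(T^{1/2})$ |
| Kleinberg and Leighton (2003) | arbitrary | $1$ | $\widetilde\Theta(T^{2/3})$ |
| Kleinberg et al. (2019) | Lipschitz revenue | $K$ | $\widetilde O(T^{(K+1)/(K+2)})$ |
| **This work** | quasi-linear | $K$ | $\widetilde O(T^{3/4})$, $\widetilde\Omega(T^{3/4-O(1/K)})$ |
| **This work** | general utilities | $K$ | $\widetilde O(T^{4/5})$, $\widetilde\Omega(T^{7/9-O(1/K)})$ |

*Table 1: Dependence of regret on the horizon.*

**Logit Bandits.** Joint assortment and pricing has been studied further under MNL (Zhang et al., 2026) and a censored variant of it (Kim and Oh, 2025). Zhang and Luo (2024) allow general value functions for assortment selection but keep the logit form.

**Nonparametric Pricing.** Rusmevichientong et al. (2006) and Farias et al. (2013) use general preference models with offline data. Besbes and Zeevi (2012) learn Lipschitz demand online, with an exponent that tends to one with the number of products. Teng and Wang (2025) give query bounds for unit-demand buyers with independent values.

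**Learning Distribution Functions.** The closest work is Castiglioni et al. (2026a). They learn a multivariate distribution function on a grid from $\widetilde O(\epsilon^{-3})$ one-bit queries, and deduce $\widetilde O(T^{3/4})$ regret for i.i.d. markets in which all agents must accept. We take the use of dyadic boxes and corner queries from them. Our quasi-linear upper bound is an adversarial, contextual counterpart of their result. For bilateral trade, Castiglioni et al. (2026b) and Brüstle et al. (2026) reach $\widetilde O(T^{2/3})$, and the former ask whether this rate extends to higher dimensions. Theorem 4.5 shows that it does not for multi-product pricing.

**Techniques.** We use EXP4 (Auer et al., 2002), implicit exploration (Kocák et al., 2014), and hyperbolic cross projections (Dũng et al., 2018). Our rounding adapts Nisan's idea of discounting expensive items more (see Chawla et al., 2007).

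## 2 PROBLEM DEFINITION

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathcal S_K=\{S\subseteq[N]:|S|\le K\}$, where $K\le N$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ treat $N,K,L_0$ as constants and hide powers of logarithms.

An *offer* $a=(S,\mathbf p)$ consists of an assortment $S\in\mathcal S_K$ and prices $\mathbf p\in[0,1]^S$. Option $0$ is no purchase, and it has price $0$ and utility $0$.

**Assumption 2.1 (Utility maximization).** A buyer is a tuple $u=(u_1,\dots,u_N)$ of nonincreasing functions $u_i:[0,1]\to\mathbb R$. Her choice $\mathrm{ch}(u,a)$ maximizes $u_i(p_i)$ over $i\in S\cup\{0\}$, with ties going to the larger index. The seller earns $r(u,a)=p_{\mathrm{ch}(u,a)}$.

**Assumption 2.2 (Bounded price sensitivity).** For a known $L_0\in(0,1]$, all items $i$ and all $p<p'$,
$$L_0(p'-p)\le u_i(p)-u_i(p')\le p'-p .$$

When $L_0=1$ we have $u_i(p)=v_i-p$, and we call the buyer *quasi-linear* with values $v_i$. After rescaling prices, the buyers of Erginbas et al. (2025) satisfy both assumptions. So do the buyers of probit, nested logit and mixed logit models with price coefficients in $[L_0,1]$.

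In round $t$, an adversary who knows the past chooses a context $x_t$ and a buyer $u_t$. The seller sees $x_t$, makes an offer $a_t$, and observes $i_t=\mathrm{ch}(u_t,a_t)$. A *policy* maps contexts to offers. The regret against a class $\Pi$ of policies is
$$\mathcal R_T=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[r(u_t,\pi(x_t))-r(u_t,a_t)\big].$$
We take $\Pi$ to be finite and set $d=\max\{1,\log|\Pi|\}$. We also allow $\Pi$ to be the class of all fixed offers, in which case $d=K\log(NT+2)$.

## 3 STRUCTURE OF ASSORTMENTS AND PRICES

Fix an integer $m\le T$. A *ladder offer* is an offer with prices in $\{0,\frac1m,\dots,\frac{m-1}m\}$. Define
$$\Gamma=\sum_{j=0}^{K-1}L_0^{-j},\qquad \lambda=\lceil\log_2T\rceil+2,\qquad s=(K+1)\lambda^K,\qquad W=4^Ks^3|\mathcal S_K| .$$

**Proposition 3.1 (Rounding).** Under Assumptions 2.1 and 2.2, every offer $a$ has a ladder offer $a'$ such that $r(u,a')\ge r(u,a)-\Gamma/m$ for all buyers $u$.

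**Proposition 3.2 (Cells).** Under Assumption 2.1 there is a set of cells with the following properties. Each cell $c$ has an option $i(c)$ and a membership function $z_c(u)\in\{0,1\}$.

(a) Each ladder offer $a=(S,\mathbf p)$ has a set $C(a)$ of at most $s$ cells such that, for all $u$,
$$1-r(u,a)=\sum_{c\in C(a)}(1-p_{i(c)})\,z_c(u).$$

(b) Every buyer satisfies $\sum_c z_c(u)\le H$, where $H=ms|\mathcal S_K|$. For quasi-linear buyers the cells can be chosen so that $H=s|\mathcal S_K|$.

(c) Each cell has ladder offers $a_{cj}$ and signs $\sigma_{cj}\in\{-1,0,1\}$, for $j\in[2^K]$, such that, for all $u$,
$$z_c(u)=\sum_j\sigma_{cj}\,\mathbb 1\{\mathrm{ch}(u,a_{cj})=i(c)\}.$$

*Proof (Sketch).* Given its own price, an item is chosen on an orthant of the competing prices. A cell records that the corner of this orthant lies in a given dyadic box. For quasi-linear buyers only price differences matter, which saves the factor $m$. Appendix A proves both propositions. ∎

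## 4 ONLINE LEARNING

### 4.1 Algorithm

---
**Algorithm 1: Exponential weights with cell probes**

**Input:** ladder size $m$, accuracy $\epsilon\in(0,1]$, probing rate $\gamma\in(0,1]$.

Round the offers of all policies by Proposition 3.1, unless they are already on the ladder, and remove duplicate policies. Set $\mu=\epsilon/H$, $V=4^Ks^2/(\gamma\mu)$ and $\eta=\epsilon/V$. For $t=1,\dots,T$:

1. Let $w_t(\pi)\propto\exp(-\eta\sum_{\tau<t}\widehat\ell_\tau(\pi))$. Let $\nu_t$ be the law of $\pi(x_t)$ for $\pi\sim w_t$, and write $\nu_t(c)=\Pr_{a\sim\nu_t}[c\in C(a)]$.
2. Draw $a\sim\nu_t$. Select at most one cell, giving each $c\in C(a)$ probability $\gamma/s$.
3. If no cell is selected, offer $a$ and set $\widehat\ell_t=0$.
4. If $c$ is selected, draw $j\in[2^K]$ uniformly, offer $a_{cj}$ and observe $i_t$. For each $\pi$, with $\pi(x_t)=(S,\mathbf p)$, set
$$\widehat\ell_t(\pi)=\mathbb 1\{c\in C(\pi(x_t))\}\,(1-p_{i(c)})\,\frac{2^Ks\,\sigma_{cj}\,\mathbb 1\{i_t=i(c)\}}{\gamma\,(\nu_t(c)+\mu)} .$$
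---

The time per round is linear in the number of rounded policies. Against fixed offers it is polynomial in $N$ and $T$ for fixed $K$.

### 4.2 Regret Analysis

**Theorem 4.1.** Suppose Assumption 2.1 holds, and run Algorithm 1 with the parameters given in Appendix B.

(a) Under Assumption 2.2, $\mathcal R_T\le6(\Gamma Wd)^{1/5}\,T^{4/5}$.

(b) For quasi-linear buyers, $\mathcal R_T\le4(Wd)^{1/4}\,T^{3/4}+K$.

(c) If all policies make ladder offers, then $\mathcal R_T\le4(mWd)^{1/4}\,T^{3/4}$ without Assumption 2.2.

*Proof (Sketch).* The estimate $\widehat\ell_t$ is biased downward for every policy. Its average bias under $w_t$ is at most $H\mu$, and its second moment is at most $V$. We balance these terms against the cost $\gamma T$ of probing and the cost $\Gamma T/m$ of rounding. The details are in Appendix B. ∎

**Remark 4.2.** Suppose buyers are drawn from an unknown member of a finite family of contextual choice models satisfying Assumptions 2.1 and 2.2. Let $\Pi$ contain the best ladder policy for each member. By Proposition 3.1, bound (a) then holds against a seller who knows the model, which is the benchmark of Erginbas et al. (2025). If the choice probabilities are Lipschitz in $d'$ bounded parameters, a $1/T$-net gives $d=O(d'\log T)$ at an additive cost of $O(1)$.

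### 4.3 Extension to Price Experiments

Now suppose buyers are i.i.d. and there are no contexts. The seller experiments for $T$ rounds and then recommends one offer. Its *error* is the expected shortfall of that offer from the optimal revenue.

**Theorem 4.3.** Under Assumptions 2.1 and 2.2, error at most $5(\Gamma Wd/T)^{1/4}$ is attainable. If $K\ge2$ and $L_0<1$, every algorithm has worst-case error $\widetilde\Omega(T^{-1/4})$. Hence error $\epsilon$ takes $\widetilde\Theta(\epsilon^{-4})$ experiments.

A single item takes $\widetilde\Theta(\epsilon^{-3})$ experiments (Paes Leme et al., 2023). The second item therefore costs a factor $1/\epsilon$, and further items cost no additional power of $\epsilon$.

### 4.4 Regret Lower Bounds

Both lower bounds hold for i.i.d. buyers, without contexts, against fixed offers.

**Theorem 4.4.** Let $L_0<1$, $k\ge0$ and $K\ge2k+2$. For every algorithm and all large $T$, some distribution of buyers satisfying Assumptions 2.1 and 2.2 forces
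$$\mathcal R_T=\widetilde\Omega\big(T^{(7k+6)/(9k+8)}\big).$$

For $K=2$ the exponent is $3/4$. This is tight, since EXP4 over all ladder offers with $m\approx T^{1/4}$ attains it. For $K=4$ the exponent is $13/17$.

**Theorem 4.5.** Let $k\ge3$ and $K\ge3k+1$. For every algorithm and all large $T$, some distribution of quasi-linear buyers forces
$$\mathcal R_T=\widetilde\Omega\big(T^{(3k-2)/(4k-1)}\big).$$

This exponent exceeds $2/3$ once $K\ge16$, and it tends to $3/4$.

*Proof (Sketch).* A revenue gain of $\epsilon$ at one isolated offer needs about $\epsilon$ mass of buyers who are nearly indifferent there. A base distribution has room for only a limited number of such groups. Each alternative instance therefore first gathers the required buyers. Pairs of auxiliary items make the gathering invisible at all near-optimal offers. A Haar correction makes it nearly invisible at the remaining offers. The full argument is in Appendix C. ∎

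## 5 CONCLUSION

Assortments and prices can be learned without a parametric choice model, with a regret exponent of at most $4/5$ for any number of items. The limiting exponent is exactly $3/4$ for quasi-linear buyers and at least $7/9$ for every $L_0<1$. Closing the gap between $7/9$ and $4/5$ remains open.

## A Proofs for Section 3

**Proof of Proposition 3.1.** Remove all items priced at most $\Gamma/m$. Their buyers paid at most $\Gamma/m$, and other buyers are unaffected. List the remaining items so that $p_1\le p_2\le\cdots$.

Put $\delta_0=0$. Let $\delta_j$ be the number in $(\delta_{j-1}/L_0,\ \delta_{j-1}/L_0+1/m]$ for which $p_j-\delta_j$ is a multiple of $1/m$. Then $0<\delta_1<\delta_2<\cdots\le\Gamma/m$, so the prices $p_j-\delta_j$ lie on the ladder.

Consider a buyer who chose item $j$. Her utility for it rises by at least $L_0\delta_j>\delta_{j-1}$. Her utility for any earlier option, including no purchase, rises by at most $\delta_{j-1}$. She therefore buys $j$ or a later item, and pays at least $p_j-\Gamma/m$. ∎

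**Proof of Proposition 3.2.** Write $n_j=mp_j$. We group the ladder offers into *charts*, each associated with an option $i\in S\cup\{0\}$.

- In general, a chart fixes $(S,i,n_i)$ and has coordinates $y_j=n_j$ for $j\in S\setminus\{i\}$. There are at most $(K+1)m|\mathcal S_K|$ charts.
- For quasi-linear buyers, a chart fixes $(S,i)$ and has coordinates $y_j=n_j-n_i$ for $j\in(S\cup\{0\})\setminus\{i\}$. There are at most $(K+1)|\mathcal S_K|$ charts.

The coordinates identify the offers of a chart with a set $\mathcal L$ of integer vectors of dimension at most $K$. This set is either a cube or
$$\{\mathbf y:\ -m<y_0\le0,\ \ 0\le y_j-y_0<m\ \text{for all } j\}.$$
In both cases it is closed under coordinatewise minimum and maximum.

Within a chart, each comparison between $i$ and another option is either constant or a lower bound on one coordinate. So the set of $\mathbf y\in\mathcal L$ at which a buyer chooses $i$ is upward closed in $\mathcal L$ and closed under minimum. If it is nonempty, it equals $\{\mathbf y\in\mathcal L:\mathbf y\ge\mathbf g\}$, where $\mathbf g\in\mathcal L$ is its least element.

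Shift all coordinates by $m$, so that they lie in $\{0,\dots,2^{\lambda-1}-1\}$. A cell $c$ is a chart together with a product $B$ of dyadic intervals, and $i(c)$ is the option of the chart. Set $z_c(u)=1$ if $\mathbf g$ exists and lies in $B$, and $z_c(u)=0$ otherwise.

(a) The set $\{\mathbf g:\mathbf g\le\mathbf y\}$ is a disjoint union of at most $\lambda^K$ dyadic boxes. Let $C(a)$ collect the corresponding cells over the at most $K+1$ options of $a$. Then $\mathbb 1\{\mathrm{ch}(u,a)=i\}$ is the sum of $z_c(u)$ over the cells $c\in C(a)$ with $i(c)=i$. This gives the identity.

(b) In each chart, $\mathbf g$ lies in at most $\lambda^K$ dyadic boxes.

(c) By inclusion–exclusion, $\mathbb 1\{\mathbf g\in B\}$ is a signed sum of at most $2^K$ terms $\mathbb 1\{\mathbf g\le\mathbf y\}$. If no point of $\mathcal L$ lies below $\mathbf y$, the term is zero. Otherwise replace $\mathbf y$ by the largest point of $\mathcal L$ below it. This leaves the term unchanged, because $\mathbf g\in\mathcal L$. The term is now the indicator of choosing $i$ at a ladder offer. If $\mathbf g$ does not exist, both sides vanish. ∎

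## B Proofs of the Upper Bounds in Theorems 4.1 and 4.3

After rounding there are at most $e^d$ policies. For the class of fixed offers, this holds because there are at most $(Nm+1)^K$ ladder offers.

Write $\ell_t(\pi)=1-r(u_t,\pi(x_t))$, and condition on the past and on $(x_t,u_t)$. Cell $c$ is selected with probability $\gamma\nu_t(c)/s$. By parts (a) and (c) of Proposition 3.2,
$$\mathbb E\,\widehat\ell_t(\pi)=\sum_{c\in C(\pi(x_t))}(1-p_{i(c)})\,z_c(u_t)\,\frac{\nu_t(c)}{\nu_t(c)+\mu}\le\ell_t(\pi).$$
By part (b),
$$\langle w_t,\ell_t-\mathbb E\widehat\ell_t\rangle\le\sum_cz_c(u_t)\frac{\nu_t(c)\,\mu}{\nu_t(c)+\mu}\le H\mu=\epsilon .$$
Since $\sum_c\nu_t(c)\le s$,
$$\mathbb E\langle w_t,\widehat\ell_t^{\,2}\rangle\le\sum_c\frac{\gamma\nu_t(c)}s\cdot\frac{4^Ks^2\,\nu_t(c)}{\gamma^2(\nu_t(c)+\mu)^2}\le\frac{4^Ks}{\gamma\mu}\sum_c\nu_t(c)\le V .$$

We also have $|\widehat\ell_t|\le V$, so $\eta|\widehat\ell_t|\le1$. The usual potential argument, based on $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives
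$$\sum_t\big(\langle w_t,\widehat\ell_t\rangle-\widehat\ell_t(\pi)\big)\le\frac d\eta+\eta\sum_t\langle w_t,\widehat\ell_t^{\,2}\rangle .$$
Taking expectations, every rounded policy $\pi$ satisfies
$$\mathbb E\sum_t\big(\langle w_t,\ell_t\rangle-\ell_t(\pi)\big)\le2\epsilon T+\frac{4^Ks^2Hd}{\gamma\epsilon^2}.\tag{1}$$
Here $4^Ks^2H$ equals $mW$ in general and $W$ for quasi-linear buyers.

**Proof of Theorem 4.1.** Probing adds at most $\gamma T$ to (1), and rounding adds at most $\Gamma T/m$. Take $\gamma=\epsilon$. If the value of $\epsilon$ chosen below exceeds $1$, the claimed bound is trivial.

For (c), take $\epsilon=(mWd/T)^{1/4}$, which gives regret at most $4\epsilon T$. For (b), take $m=T$ and $\epsilon=(Wd/T)^{1/4}$, and note that $\Gamma=K$.

For (a), take $\epsilon=(\Gamma Wd/T)^{1/5}$ and $m=\lceil\Gamma/\epsilon\rceil$. Since $\epsilon\le1$ implies $\Gamma\le T$, we have $m\le T$. The regret is at most $4\epsilon T+2\Gamma Wd/\epsilon^4=6\epsilon T$. ∎

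**Proof of the upper bound in Theorem 4.3.** Take $\gamma=1$, $\epsilon=(\Gamma Wd/T)^{1/4}$ and $m=\lceil\Gamma/\epsilon\rceil$. As before we may assume $\epsilon\le1$, so $m\le T$. Recommend a draw from $\nu_t$ for a uniformly random round $t$. Since $u_t$ is independent of $\nu_t$, inequality (1) bounds the error by $2\epsilon+mWd/(\epsilon^2T)+\Gamma/m\le5\epsilon$. ∎

## C Proofs of the Lower Bounds

We first state two tools and construct a base instance. We then perturb this instance in two ways. The technical lemmas are proved in Section C.5.

Only the first $n\le K$ items are used. Every buyer has negative utility for the others, so we ignore them. The parameter $b=2^\ell$ is large. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending on $k$ and $L_0$.

The symbol $\Lambda$ denotes a factor bounded by a fixed power of $\ell$, and it may change from line to line. Perturbations have amplitude $\rho=\ell^{-C}$. No $\Lambda$ depends on $\rho$, so we choose $C$ large enough that $\rho\Lambda\to0$ for each $\Lambda$ below.

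### C.1 Two tools

Let $\bar{\mathcal D}$ be a distribution of buyers with optimal revenue $R^*$. Let $\mathcal D_\zeta$ be alternatives with a random index $\zeta$. Write $\mathrm{dev}_\zeta(a)$ for the $\ell_1$ distance between the choice distributions of $\bar{\mathcal D}$ and $\mathcal D_\zeta$ at offer $a$.

**Lemma C.1 (Testing).** Suppose the offers are divided into *regular* and *irregular* ones, and:

1. under each $\mathcal D_\zeta$, every option of every offer has probability at least $q_0$;
2. each $\mathcal D_\zeta$ has an offer with revenue at least $R^*+\epsilon$;
3. irregular offers earn at most $R^*-\Delta$ under $\bar{\mathcal D}$;
4. $\mathbb E_\zeta\,\mathrm{dev}_\zeta(a)^2$ is at most $\alpha_{\rm reg}$ for regular $a$, and at most $\alpha_{\rm all}\le\epsilon^2/16$ for all $a$.

If $T(\alpha_{\rm reg}+\alpha_{\rm all}\,\epsilon/\Delta)\le q_0/8$, every algorithm has regret at least $\epsilon T/4$ on one of these distributions. If $T\alpha_{\rm all}\le q_0/8$, every algorithm has error at least $\epsilon/4$ on one of them.

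**Lemma C.2 (Haar projections).** Let $0\le k'\le2k$. For each integer $J\ge0$ there is a symmetric matrix $P_J$, acting on functions on $[b]^{k'}$, such that:

(a) $|P_J(\mathbf c,\mathbf z)|\le\Lambda2^Jb^{-k'}$ and $\sum_{\mathbf c}|P_J(\mathbf c,\mathbf z)|\le\Lambda$;

(b) $P_Jf=f$ whenever $f$ depends on at most $J/\ell$ coordinates;

(c) if $f(\mathbf c)=\prod_if_i(c_i)$ and each $f_i:[b]\to[0,1]$ has total variation at most $2$, then $\mathbb E_{\mathbf z}[((I-P_J)f)(\mathbf z)^2]\le\Lambda2^{-J}$ for uniform $\mathbf z$.

### C.2 The base instance

Item $1$ is the *anchor*. There are $k$ pairs of *screens* $(i,+)$ and $(i,-)$, for $i\in[k]$. The remaining items are *inner* items. Version A has one inner item, so $n=2k+2$. Version B has $k$ inner items, so $n=3k+1$.

Give item $j\in[n]$ the nominal price $\bar p_j=\frac14+\frac j{8n}$. Put $\omega=\frac1{1000n}$, $h=\omega/b$ and $h'=h/(32b)$. We measure prices and values relative to the anchor:
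$$y_j=(p_j-\bar p_j)-(p_1-\bar p_1),\qquad\theta_j=(v_j-\bar p_j)-(v_1-\bar p_1).$$
The utility of item $j$ then exceeds that of the anchor by $\theta_j-y_j$.

**The distribution $\mathcal Q$.** A buyer from $\mathcal Q$ is quasi-linear and is built from the following independent uniform variables.

- The anchor value is $v_1\in\bar p_1+[10\omega,11\omega]$.
- Each screen pair $i$ has a label $c_i\in[b]$, signs $\sigma_i,\tau_i\in\{\pm1\}$ and an offset $\xi_i\in[\frac14,\frac12)$. Screen $(i,-\sigma_i)$ has negative value and is never chosen. The other screen has $\theta_{i,\sigma_i}=h(\sigma_ic_i+\tau_i\xi_i)$.
- In version A, the inner item has $\theta\in[-2\omega,2\omega]$. We write $y$ for its relative price.
- In version B, each inner item $j$ has its own $c_j,\tau_j,\xi_j$ as above, and $\theta_j=h'(c_j+\tau_j\xi_j)$.

**Three classes of offers.** An offer is in the *window* if it contains all $n$ items and $|p_j-\bar p_j|\le4\omega$ for all $j$.

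An offer in the window is *regular* if some $\mathbf z\in[b]^k$ satisfies $|y_{i,\pm}\mp hz_i|\le h/16$ for all $i$. In version B we also require $|y_j|\le h/16$ for inner $j$. All other offers are irregular.

A regular offer is *aligned* if $|p_1-\bar p_1|\le\omega$ and $y_{i,\pm}=\pm hz_i$ for all $i$. We also require $|y|\le\omega$ in version A, and $y_j\in[0,h/32]$ for inner $j$ in version B.

At a regular offer, a buyer from $\mathcal Q$ has two properties.

- **(R1)** Her anchor utility is at least $6\omega$. It differs from the utility of each screen by at least $3h/16$.
- **(R2)** Given her labels, the anchor beats all screens with probability exactly $2^{-k}$.

Indeed, the number $\sigma_i(c_i-z_i)+\tau_i\xi_i$ has absolute value at least $1/4$, and the anchor beats screen $(i,\sigma_i)$ exactly when it is negative. Reversing both $\sigma_i$ and $\tau_i$ reverses its sign.

**Lemma C.3 (Base distribution).** There is a distribution $\bar{\mathcal D}=\kappa\mathcal Q+\mathcal D'$ of quasi-linear buyers, with $\mathcal D'$ a nonnegative measure, such that:

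- $\kappa\asymp1$ in version A and $\kappa\asymp1/b$ in version B;
- $\mathcal D'$ alone gives every option of every offer probability $\gtrsim1$;
- all aligned offers are optimal, and irregular offers lose $\gtrsim b^{-2}$.

Our alternatives change only $\mathcal Q$. Conditions 1 and 3 of Lemma C.1 therefore hold with $q_0\asymp1$ and $\Delta\asymp b^{-2}$.

### C.3 Proof of Theorem 4.4 and of the lower bound in Theorem 4.3

Use version A, and let $b$ be the least power of two with $b^{9k+8}\ge T$. Put
$$\delta_0=b^{-2k-2},\qquad\delta=b^k\delta_0,\qquad s_0=\frac{1-L_0}{1+L_0},\qquad\chi=\prod_{i=1}^k(-\tau_i).$$
Draw $\zeta=(\mathbf z,x_0,y_0)$ uniformly from $[b]^k\times[-\omega,\omega]^2$. We use the coordinates
$$X=s_0(p_1-\bar p_1-x_0),\qquad Y=y-y_0,\qquad w=\max\{|X|,|Y|\}.$$

**Step 1: The alternatives.** Let $\mathrm{clip}$ truncate to $[-1,1]$, and define
$$\varphi=-\delta\,\mathrm{clip}\Big(\frac{Y}{\max\{|X|,\delta_0\}}\Big),\qquad\psi=\frac\delta2\Big(1-\frac w{\delta_0}\Big)_+,\qquad g_J=\min\Big\{1,\Big(2-\frac w{2^J\delta_0}\Big)_+\Big\}.$$
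The function $\varphi$ will gather buyers, and $\psi$ will create the gain.

Set $g_{-1}=0$ and $\varphi_J=(g_J-g_{J-1})\varphi$ for $0\le J\le k\ell$. Almost everywhere,
$$|\partial_X\varphi|\le-\partial_Y\varphi\le\delta/\max\{w,\delta_0\}.$$
Hence $|\varphi_J|\le\delta$ and $|\nabla\varphi_J|\lesssim b^k2^{-J}$, and $\varphi_J$ vanishes for $w\ge2^{J+1}\delta_0$. For a buyer with labels $\mathbf c$ and parity $\chi$, define
$$\Psi_{\mathbf c,\chi}=\mathbb 1\{\mathbf c=\mathbf z\}\,(g_{k\ell}\,\varphi+\chi\psi)-\sum_{J=0}^{k\ell}P_J(\mathbf c,\mathbf z)\,\varphi_J,\qquad G=Y-\rho\Psi_{\mathbf c,\chi}.$$
Note that $g_{k\ell}\,\varphi=\sum_J\varphi_J$, and that $G=Y$ for $w\ge2\delta$.

By Lemma C.2(a), the sum in $\Psi_{\mathbf c,\chi}$ has gradient at most $\Lambda$. Also $|\varphi\nabla g_{k\ell}|\lesssim1$. The remaining part of the gradient is
$$A=\mathbb 1\{\mathbf c=\mathbf z\}(g_{k\ell}\nabla\varphi+\chi\nabla\psi).$$
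It satisfies $|A_X|\le-A_Y$. For $w>\delta_0$ this is inherited from $\varphi$. For $w<\delta_0$ we have $\nabla\varphi=(0,-\delta/\delta_0)$, while both partial derivatives of $\psi$ are at most $\delta/(2\delta_0)$ in absolute value.

Since $\rho\Lambda\le1/2$, it follows that $\partial_YG\ge\max\{1/2,|\partial_XG|\}$ almost everywhere. As $G$ is Lipschitz, it is strictly increasing in $Y$ and nondecreasing in the directions $(\pm1,1)$. Each of its level sets is therefore the graph of a $1$-Lipschitz function of $X$.

Define $\tilde\theta(p_1)$ by $G(X,\tilde\theta-y_0)=\theta-y_0$. This function is $s_0$-Lipschitz in $p_1$. We obtain $\mathcal D_\zeta$ by giving each buyer from $\mathcal Q$ the anchor utility
$$u_1(p_1)=v_1-p_1+\theta-\tilde\theta(p_1).$$
Dividing all her utilities by $1+s_0$ preserves her choices and puts her price sensitivities in $[L_0,1]$. She now prefers the inner item to the anchor exactly when $\tilde\theta\ge y$, that is, when
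$$\theta\ge y-\rho\Psi_{\mathbf c,\chi}(X,Y).\tag{2}$$

**Step 2: The change in choice probabilities.** Fix an offer containing the anchor, since other offers are unaffected. Say that a buyer *passes* if, before the change, the anchor beats no purchase and all offered screens. Call her *borderline* if the change reverses one of these comparisons.

We have $\tilde\theta=\theta$ unless $|X|\le2\delta$ and $|\theta-y_0|\le2\delta$. In all cases
$$|\tilde\theta-\theta|\le\min\{4\delta,\ \rho\sup|\Psi_{\mathbf c,\chi}|\}.$$
Since $\delta=b^{-k-2}$, property (R1) shows that nobody is borderline at a regular offer.

For other offers, Lemma C.2(a) gives $\mathbb E_{\mathbf c}\max_\chi\sup|\Psi_{\mathbf c,\chi}|\le\Lambda\delta_0$. Given $\mathbf c,\boldsymbol\sigma,\boldsymbol\tau,\theta$, the variables $v_1$ and $\theta_{i,\sigma_i}$ have densities $\lesssim b$. The probability $\beta$ of being borderline therefore satisfies
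$$\beta\le\rho\Lambda\,b\,\delta\,\delta_0\,\mathbb 1\{|X|\le2\delta\},\qquad\mathbb E_\zeta\beta^2\le\rho^2\Lambda\,b^2\delta^3\delta_0^2=\rho^2\Lambda\,b^k\delta_0^4.\tag{3}$$

A buyer who is not borderline changes her choice only if she passes and the inner item is offered. She then chooses between the anchor and the inner item according to (2). Passing is independent of $\theta$, which has density $1/(4\omega)$. So, up to an $\ell_1$ error of $O(\beta)$, the only possible change is a transfer from the anchor to the inner item of probability
$$\frac{\kappa\rho}{4\omega}\mathbb E\big[\mathbb 1_{\rm pass}\Psi_{\mathbf c,\chi}\big]=\frac{\kappa\rho\,b^{-k}}{4\omega}\Big[\sum_J\varphi_J\cdot((I-P_J)f)(\mathbf z)+\psi\cdot f^\chi(\mathbf z)\Big].\tag{4}$$
Here $f(\mathbf c)=\Pr[\text{pass}\mid\mathbf c]$ and $f^\chi(\mathbf c)=\mathbb E[\chi\mathbb 1_{\rm pass}\mid\mathbf c]$.

**Step 3: Information.** Both $f$ and $f^\chi$ equal $\Pr[v_1\ge p_1]$ times a product over the screen pairs.

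Each factor of $f$ is an average of two monotone functions with values in $[0,1]$, so Lemma C.2(c) applies. Also $\varphi_J(X,Y)\ne0$ with probability $\lesssim4^J\delta_0^2$ over $(x_0,y_0)$. The $J$-th term of (4) thus has mean square at most
$$\rho^2\Lambda\,\delta_0^2\cdot4^J\delta_0^2\cdot2^{-J}\le\rho^2\Lambda\,b^k\delta_0^4 .$$
At a regular offer $f$ is constant by (R1) and (R2), so all these terms vanish.

Given $\sigma_i$, the $i$-th factor of $f^\chi$ vanishes unless screen $(i,\sigma_i)$ is offered and $|y_{i,\sigma_i}-h\sigma_ic_i|<h/2$. So $f^\chi$ is nonzero for at most $2^k$ label vectors. Since $\psi\neq0$ with probability $\lesssim\delta_0^2$, the last term of (4) has mean square $\lesssim\rho^2b^{-k}\delta_0^4$. Together with (3), we may take
$$\alpha_{\rm reg}=\rho^2\Lambda\,b^{-k}\delta_0^4,\qquad\alpha_{\rm all}=\rho^2\Lambda\,b^k\delta_0^4 .$$

**Step 4: Conclusion.** Consider the offer aligned with $\mathbf z$ that has $X=Y=0$. A buyer with $\mathbf c=\mathbf z$ passes exactly when every $\tau_i=-1$, so $f^\chi(\mathbf z)=2^{-k}$. Also $\psi=\delta/2$, and the inner item costs $\gtrsim1$ more than the anchor. By (4), condition 2 of Lemma C.1 holds with $\epsilon\asymp\rho\delta_0$.

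We have $\alpha_{\rm all}/\epsilon^2\le\Lambda b^k\delta_0^2\to0$ and
$$T\big(\alpha_{\rm reg}+\alpha_{\rm all}\,\epsilon/\Delta\big)\le\rho^2\Lambda\,T\,b^{-9k-8}\to0 .$$
Lemma C.1 gives regret $\gtrsim\rho\,b^{-2k-2}T\gtrsim\rho\,T^{(7k+6)/(9k+8)}$. For $k=0$ we also have $T\alpha_{\rm all}\to0$, so the error is $\gtrsim\rho\,T^{-1/4}$. ∎

### C.4 Proof of Theorem 4.5

Use version B, and let $b$ be the least power of two with $b^{4k-1}\ge T$. A buyer now has labels $\mathbf c\in[b]^{2k}$. Let $\chi$ be minus the product of all $2k$ signs $\tau$, and let $P=P_{k\ell}$.

For a uniform $\zeta=\mathbf z\in[b]^{2k}$, obtain $\mathcal D_\zeta$ by reweighting $\mathcal Q$ with the density
$$1+\rho b^k\big(\mathbb 1\{\mathbf c=\mathbf z\}(1+\chi)-P(\mathbf c,\mathbf z)\big).$$
This density is nonnegative by Lemma C.2(a). It has mean one because $P$ fixes constants and $\mathbb E\chi=0$.

Fix an offer and an option $j$. Let $f(\mathbf c)=\Pr_{\mathcal Q}[\mathrm{ch}=j\mid\mathbf c]$ and $f^\chi(\mathbf c)=\mathbb E_{\mathcal Q}[\chi\mathbb 1\{\mathrm{ch}=j\}\mid\mathbf c]$. The probability of $j$ changes by
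$$\kappa\rho b^{-k}\big[((I-P)f)(\mathbf z)+f^\chi(\mathbf z)\big].\tag{5}$$

**The first term.** Condition on all variables except the labels. For each value of the label of $j$, if it has one, the event $\mathrm{ch}=j$ is a product of intervals in the other labels. So $f$ is a mixture of sums of at most $b$ box indicators. Lemma C.2(c) gives $\mathbb E_{\mathbf z}[((I-P)f)(\mathbf z)^2]\le\Lambda b^{2-k}$.

At a regular offer, each inner utility is within $h/8$ of the anchor's. By (R1), any screen that beats the anchor also beats all inner items. If $j$ is a screen, $f$ therefore depends only on the $k$ screen labels. Otherwise, by (R2), it depends only on the $k$ inner labels. In both cases $(I-P)f=0$ by Lemma C.2(b).

**The second term.** Condition on $v_1$, on $\boldsymbol\sigma$, and on the label, sign and offset of $j$, if it has them. The expectation then factors over at least $2k-1$ remaining coordinates. Each factor is $\mathbb E[\tau_i\mathbb 1\{\theta_i<t_i\}\mid c_i]$ for some threshold $t_i$, which is infinite if the item is not offered. Such a factor is nonzero for at most one value of $c_i$. By Jensen's inequality, $\mathbb E_{\mathbf z}f^\chi(\mathbf z)^2\le b^{1-2k}$.

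Since $\kappa\asymp1/b$, we may take
$$\alpha_{\rm reg}=\rho^2\Lambda\,b^{-4k-1},\qquad\alpha_{\rm all}=\rho^2\Lambda\,b^{-3k}.$$

**The gain.** Consider the aligned offer with $p_1=\bar p_1$, $y_{i,\pm}=\pm hz_i$, and $y_j=h'z_j$ for inner $j$. For a buyer with $\mathbf c=\mathbf z$, the utilities relative to the anchor are $h\tau_i\xi_i$ for her screens and $h'\tau_j\xi_j$ for the inner items.

Let $j^*$ be the inner item with the smallest offset. Reversing $\tau_{j^*}$ reverses $\chi$, and it changes her choice only when all other signs are $-1$. In that case $\chi=\tau_{j^*}$, and she buys $j^*$ if $\chi=1$ and the anchor otherwise. Hence
$$\mathbb E[\chi\cdot\text{revenue}\mid\mathbf c=\mathbf z]=2^{-2k}\,\mathbb E[p_{j^*}-p_1]\gtrsim1 .$$
By (5), condition 2 of Lemma C.1 holds with $\epsilon\asymp\rho b^{-k-1}$.

Since $k\ge3$, we have $\alpha_{\rm all}/\epsilon^2\le\Lambda b^{2-k}\to0$. Moreover $T(\alpha_{\rm reg}+\alpha_{\rm all}\,\epsilon/\Delta)\le\rho^2\Lambda Tb^{1-4k}\to0$. Lemma C.1 gives regret $\gtrsim\rho\,b^{-k-1}T\gtrsim\rho\,T^{(3k-2)/(4k-1)}$. ∎

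### C.5 Proofs for Technical Lemmas

**Proof of Lemma C.1.** Let $\bar{\mathbb P}$ and $\mathbb P_\zeta$ be the laws of the whole interaction. Suppose the regret under $\bar{\mathcal D}$ is below $\epsilon T/4$. Then under $\bar{\mathbb P}$ the expected number of irregular offers is at most $\epsilon T/\Delta$.

The Kullback–Leibler divergence of one round is at most its chi-square divergence, which is at most $\mathrm{dev}_\zeta(a)^2/q_0$. The chain rule gives
$$\mathbb E_\zeta\,\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_\zeta)\le T(\alpha_{\rm reg}+\alpha_{\rm all}\,\epsilon/\Delta)/q_0\le1/8 .$$
By the inequalities of Pinsker and Jensen, the mean total variation distance is at most $1/4$.

Let $F_\zeta$ be the fraction of rounds with $\mathrm{dev}_\zeta(a_t)\ge\epsilon/2$. By Markov's inequality, its mean over $\zeta$ and $\bar{\mathbb P}$ is at most $4\alpha_{\rm all}/\epsilon^2\le1/4$. So for some $\zeta$ its mean under $\mathbb P_\zeta$ is at most $1/2$. Each remaining round earns at most $R^*+\epsilon/2$ under $\mathcal D_\zeta$, which gives regret at least $\epsilon T/4$.

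For the second claim, bound the mean divergence by $T\alpha_{\rm all}/q_0$ and apply the same argument to the recommended offer. ∎

**Proof of Lemma C.2.** For $0\le r\le\ell$, let $E_r$ average a function on $[b]$ over each dyadic interval of length $b2^{-r}$. Put $D_0=E_0$ and $D_r=E_r-E_{r-1}$. These are mutually orthogonal projections that sum to the identity. Define
$$P_J=\sum_{r_1+\dots+r_{k'}\le J}D_{r_1}\otimes\cdots\otimes D_{r_{k'}} .$$
There are $(\ell+1)^{k'}$ index vectors in total.

Each $D_r$ has entries at most $2^r/b$ in absolute value, and its absolute column sums equal $1$. This proves (a). For $r\ge1$, $D_r$ annihilates constants, which proves (b).

For (c), let $r\ge1$. On each dyadic interval of length $b2^{1-r}$, $|D_rf_i|$ is at most half the variation of $f_i$ on that interval. Thus $\mathbb E(D_rf_i)^2\le\mathbb E|D_rf_i|\le2^{1-r}$, and this also holds for $r=0$. By orthogonality, the mean square of $(I-P_J)f$ is at most $(\ell+1)^{k'}2^{k'}2^{-J}$. ∎

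**Proof of Lemma C.3.** We add four finite measures on quasi-linear buyers, each of mass $\lesssim1$, and then normalize. Items that are not mentioned have negative value. We identify buyers who differ only in such values, since they make the same choices.

*Part 1: A flat population containing $\mathcal Q$.* Let $h_j=h$ for the inner items of version B, and $h_j=2\omega$ for all other items. Draw $\boldsymbol\sigma$ as in $\mathcal Q$. On the anchor, the inner items and the screens $(i,\sigma_i)$, draw $\mathbf v$ uniformly subject to $v_1\in\bar p_1+[8\omega,11\omega]$ and $|\theta_j|\le2h_j$. Independently draw $t$ with density $1/(2t^2)$ on $[\frac12,2]$ and an atom of mass $\frac14$ at $2$. The buyer has values $t\mathbf v$.

Fix $\mathbf v$ and an offer, and let $U(t)$ be the buyer's maximal utility. For almost every $t$ she pays $tU'(t)-U(t)=t^2(U(t)/t)'$. Let $j$ be her choice at $t=2$, with $v_0=0$. Her expected payment is
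$$\frac{U(2)}4-U(\tfrac12)+\frac{p_j}4=\frac{v_j}2-U(\tfrac12)\le\frac12\max_iv_i .$$
The positive values satisfy $|v_i-\bar p_i|\le15\omega$, and nominal prices are $125\omega$ apart. In the window, therefore, $U(\frac12)=0$ and $j$ is the item of largest value. So this population attains its maximal revenue throughout the window.

Given $\boldsymbol\sigma$, the distribution $\mathcal Q$ has density $\lesssim1/\prod_jh_j$ and satisfies $|\theta_j|\le h_j$. Dividing a point of its support by any $t\in[1,1+\min_jh_j]$ gives a point in the support of $\mathbf v$. Hence $t\mathbf v$ has density $\gtrsim\min_jh_j/\prod_jh_j$ on the support of $\mathcal Q$. It therefore dominates $\kappa\mathcal Q$ for some $\kappa\asymp\min_jh_j$.

*Part 2: Positive choice probabilities.* Add a unit mass of buyers who want nothing. For each item, add buyers who want only that item, with values in $[\frac18,1]$ and mass $1/p$ on $[p,1]$ for each $p$ in this interval. Their revenue is at most $1$, with equality in the window. Every option of every offer now receives mass at least $1$.

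*Part 3: A penalty inside the window.* Define
$$\Phi=\sum_{i=1}^k\Big[\mathrm{dist}\big(y_{i,+},\{h,2h,\dots,bh\}\big)+(y_{i,+}+y_{i,-})^2\Big].$$
In version B, add $\mathrm{dist}(y_j,[0,h/32])$ for each inner $j$. Then $\Phi=0$ at aligned offers, and $\Phi\ge(h/32)^2$ at irregular offers in the window. Since $(y+y')^2=2y^2+2y'^2-(y-y')^2$, we can write
$$\Phi=\sum_{i<j}\phi_{ij}(p_j-p_i),$$
where each $\phi_{ij}$ is bounded and Lipschitz on the window, uniformly in $b$.

We use the following fact. If $\phi$ is Lipschitz on a compact interval $I\subset(0,\infty)$, then $(C-\phi(x))/x$ is positive and decreasing on $I$ for a large constant $C$. So there is a finite measure $\mu$ on $I$ with $x\,\mu([x,\infty))=C-\phi(x)$ for all $x\in I$.

Apply this to $\phi_{ij}$ on the range of $p_j-p_i$ over the window. Add buyers with $v_i=\frac12$ and $v_j-\frac12\sim\mu$. In the window their revenue is $\mu(I)p_i+C-\phi_{ij}(p_j-p_i)$. Apply the fact again, with buyers who want only item $i$, to cancel the linear term $\mu(I)p_i$. The resulting population has mass $M\lesssim1$, and its revenue in the window is $C'-\Phi$ for a constant $C'\ge0$.

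*Part 4: A penalty outside the window.* Let $M'=(M+1)/(2\omega)$. For each item $j$, add buyers who want only $j$, with values in $I_j=[\bar p_j-2\omega,\bar p_j+2\omega]$ and mass $M'/p$ on $[p,\infty)$ for each $p\in I_j$. Their revenue is at most $M'$, with equality when $p_j\in I_j$. This includes all aligned offers.

If $j$ is not offered or $|p_j-\bar p_j|>4\omega$, their revenue falls by at least $2\omega M'=M+1$. This exceeds any gain from Part 3 by at least $1$.

Aligned offers are therefore optimal for the sum of the four parts, and every irregular offer loses at least $(h/32)^2$. Normalizing the total mass completes the proof. ∎
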